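# Robust Stability of Discrete-time Disturbance Observers under Fast Aperiodic Sampling: How Relative Degree and the Q-filter Set the Jitter Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies robust stability of uncertain single-input single-output linear plants controlled by a discrete-time disturbance observer. The sampling intervals vary around a small nominal period $\Delta$ and are unknown to the controller. For periodic sampling, Park, Lee, Joo and Shim obtained a condition that is necessary and sufficient as $\Delta\to0$, apart from marginal cases. We obtain a condition of the same strength for arbitrary jitter of suitably scaled size, which contains theirs as the case of zero jitter. Let $\nu$ be the relative degree of the plant. Suppose that their condition holds and that the Q-filter is independent of $\Delta$, with $1-Q$ vanishing to order $m$ at $z=1$. If $m\ge\nu-1$, the tolerable relative jitter stays bounded away from zero. If $m\le\nu-2$, it equals $(\rho^\star+o(1))\Delta^{(\nu-1-m)/2}$, where $\rho^\star\in(0,\infty)$ is the stability threshold of an explicit time-varying feedback loop. Finally, for minimum phase plants with arbitrarily large bounded uncertainty, we construct a Q-filter whose jitter margin does not vanish under fast sampling.

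## 1. Introduction

The disturbance observer (DOB) makes an uncertain plant imitate a nominal model, by means of the inverse of that model and a low-pass Q-filter. In continuous time (CT), its robust stability at high bandwidth is characterized by the almost necessary and sufficient condition of Shim & Jo (2009).

The counterpart for the discrete-time DOB (DT-DOB) is the main theorem of Park, Lee, Joo & Shim (2019), recalled below as Theorem 1. For fast periodic sampling, it reduces robust stability to three root tests, one of which accounts for the sampling zeros. Later, Sariyildiz et al. (2021) derived design constraints for digital DOBs in motion control, and Liu, Wu & Zhang (2026) gave a fast-sampling criterion for multivariable PID controllers.

Varying sampling intervals have a literature of their own (Hetel et al., 2017). Fujioka (2009) represented the variation as a feedback perturbation of the periodic system. On this basis, Schwarzmann & Lunze (2026) recently developed output-feedback synthesis under unmeasured jitter, and showed by example that alternating intervals can destabilize a nominal design.

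These results leave open how much jitter a DT-DOB tolerates. First, their small-gain certificates are sufficient conditions at a given period. Second, the DT-DOB differences the output $\nu$ times, where $\nu$ is the relative degree. Its gain grows like $\Delta^{-\nu}$, so continuity gives no margin that is uniform in the period $\Delta$. Finally, root locations do not decide stability of a time-varying loop.

In this paper, we extend the theorem of Park et al. (2019) to aperiodic sampling, for the same plants and controllers. Let $m$ be the order to which $1-Q$ vanishes at $z=1$, as defined in Section 4, and put $\kappa=\max\{\nu-1-m,0\}/2$. We prove the following.

1. For relative jitter bounded by $\rho\Delta^\kappa$, the three root tests and at most two new conditions are necessary and sufficient for robust stability under fast sampling, apart from marginal cases (Theorem 2). The earlier theorem is the case $\rho=0$.
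2. If the root tests hold and the Q-filter is independent of $\Delta$, then $\Delta^\kappa$ is the exact order of the jitter margin. For $\kappa>0$ we also identify the limiting constant (Corollary 1).
3. For minimum phase plants with any bounded uncertainty, a robustly stabilizing DT-DOB with $\kappa=0$ exists (Proposition 2).

One consequence is that the design guideline of Park et al. (2019) gives a jitter margin of order $\Delta^{(\nu-2)/2}$ when $\nu\ge3$. To our knowledge, this loss of robustness under fast sampling has not been reported.

The proof borrows the two polynomial limits of Park et al. (2019) and the feedback representation of Fujioka (2009). It also uses the known idea of averaging fast switching into a slow differential inclusion (see Chitour et al., 2023). The new step is to find the scales on which jitter couples the slow and fast modes of the DOB.

Sections 2–4 set up the problem, and Section 5 proves the stability condition. Sections 6–8 treat the jitter margin, the design, and an example.

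**Notation:** The unit vectors of $\mathbb R^\nu$ are $e_1,\dots,e_\nu$, and $J$ is the $\nu\times\nu$ matrix with ones on the superdiagonal and zeros elsewhere. We write $\gamma=(z-1)/\Delta$ and $[a;b]=[a^\top,b^\top]^\top$. Convergence of polynomials is coefficientwise. The joint spectral radius of a compact set $\mathcal M$ of matrices is
$$\operatorname{jsr}\mathcal M=\lim_{l\to\infty}\ \max_{M_i\in\mathcal M}\|M_l\cdots M_1\|^{1/l}.$$

## 2. Problem Formulation

Consider a CT plant $P(s)=N(s)/D(s)$. Here $D$ is monic of degree $n$, and $N$ has degree $n-\nu$ and leading coefficient $g$.

**Assumption 1.** The integers $n\ge\nu\ge1$ are known. The coefficients of $P$ range over a compact box $\mathcal P$ on which $0<\underline g\le g\le\overline g$.

Write $D=D_0N/g+D_1$, with $D_0$ monic of degree $\nu$ and $\deg D_1<n-\nu$. The plant has the normal form
$$\dot\xi=A_0\xi+e_\nu(gu+c_\eta\eta),\qquad \dot\eta=A_\eta\eta+b_\eta y,\qquad y=e_1^\top\xi. \tag{1}$$
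Here $A_0$ is the companion matrix of $D_0$, which differs from $J$ only in its last row, and $(A_\eta,b_\eta,c_\eta)$ is the companion realization of $-gD_1/N$. These matrices depend continuously on the coefficients. The reference and the disturbance do not affect internal stability and are set to zero.

The sampler and the zero-order hold (ZOH) act at common instants $t_k$:
$$t_{k+1}-t_k=\Delta h_k,\quad |h_k-1|\le\varepsilon<1,\qquad y_k=y(t_k),\qquad u(t)=u_k\ \text{ on }[t_k,t_{k+1}).$$
The sequence $(h_k)$ is otherwise arbitrary. The controller is a time-invariant recursion designed for the period $\Delta$.

Let $\mathcal A(\Delta,\varepsilon,P)$ be the set of one-step closed-loop transition matrices for $|h-1|\le\varepsilon$. We call the loop *robustly $\varepsilon$-stable* if $\operatorname{jsr}\mathcal A(\Delta,\varepsilon,P)<1$ for every $P\in\mathcal P$. For $\varepsilon=0$ this is robust internal stability under periodic sampling. The *jitter margin* $\varepsilon^\star(\Delta)$ is the supremum of all $\varepsilon\in[0,1)$ for which the loop is robustly $\varepsilon$-stable.

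## 3. Basics on Switched Linear Systems

We use three standard facts on a compact set $\mathcal M$ of matrices.

**Lemma 1** (Rota & Strang, 1960; Berger & Wang, 1992).

- (a) $\operatorname{jsr}\mathcal M<1$ if and only if, in some induced norm, all members of $\mathcal M$ are bounded by a constant less than one. This is equivalent to uniform exponential stability under arbitrary switching.
- (b) $\operatorname{jsr}\mathcal M>1$ if and only if some finite product has spectral radius greater than one.
- (c) If the members are block triangular in a common basis, then $\operatorname{jsr}\mathcal M$ is the largest joint spectral radius of a diagonal block.

The next lemma lets us change the realization of a subsystem.

**Lemma 2.** Let a strictly proper time-invariant system be in feedback with a linear system whose matrices depend continuously on $h_k$, which ranges over a compact interval. Take two realizations of the former whose state matrices have spectral radius at most $r$. Then $\max\{\operatorname{jsr},r\}$ is the same for both closed loops. Moreover, their transition matrices over the same $l$ steps have the same eigenvalues of modulus greater than $r^l$.

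**PROOF.** The Kalman decomposition makes each closed loop block triangular. One diagonal block is the loop formed with a minimal realization. The others are constant and have spectral radius at most $r$. ∎

For a strictly proper $T(s)$ with minimal realization $(A,b,c)$ and a compact interval $I$, consider
$$\dot x=(A+\theta(t)bc)x,\qquad \theta(\cdot)\text{ measurable with values in }I. \tag{2}$$
Its *Lyapunov exponent* $\ell(T,I)$ is the logarithm of the joint spectral radius of its time-one transition matrices, with $\ell(0,I)=-\infty$. Thus $\ell<0$ means uniform exponential stability. Hidden Hurwitz modes in the realization do not change the sign of $\ell$.

**Lemma 3.** Let $I_1$ lie in the interior of $I_2$. If $\ell(T,I_1)\ge0$, then $\ell(T,I_2)>0$.

**PROOF.** See Appendix A. ∎

## 4. General Expression of the Controller and Its Limit Systems

Let $P_n=N_n/D_n$ be a nominal model of order $n$, relative degree $\nu$, and high-frequency gain $g_n>0$. Let $C=N_c/D_c$ be a nominal controller of order $n_c$ and relative degree $\nu_c\ge0$. Both denominators are monic. The following assumption covers the controllers of Park et al. (2019), including those obtained by forward or backward differences, the bilinear transformation, and pole-zero matching.

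**Assumption 2.** The DT nominal model, nominal controller, and Q-filter are
$$P_n^d=\frac{M_n(z)\hat N_n(\gamma)}{\hat D_n(\gamma)},\qquad C^d=\frac{M_c(z)\hat N_c(\gamma)}{\hat D_c(\gamma)},\qquad Q=\frac{N_q(z)}{D_q(z)},$$
with real coefficients that may depend on $\Delta$. As $\Delta\to0$:

- $\hat N_n,\hat D_n,\hat N_c,\hat D_c$ converge to $N_n,D_n,N_c,D_c$ without change of degree.
- $M_n,M_c$ converge without change of degree to $M_n^\star,M_c^\star$, where $M_n^\star(1)=M_c^\star(1)=1$, $\deg M_n\le\nu$, and $\deg M_c\le\nu_c$.
- $N_q,D_q$ converge to $N_q^\star,D_q^\star$. Here $D_q$ is monic of fixed degree, $\deg D_q-\deg N_q\ge\max\{\nu-\deg M_n,1\}$, and $N_q(1)=D_q(1)\to a_0\ne0$.

The control law $u=-C^dy-Q\big((P_n^d)^{-1}y-u\big)$ is the proper recursion $D_Ku=-N_Ky$, where
$$D_K=M_n\hat N_n\hat D_c(D_q-N_q),\qquad N_K=M_nM_c\hat N_n\hat N_cD_q+\hat D_n\hat D_cN_q. \tag{3}$$
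We use any realization whose characteristic polynomial is proportional to $D_K$, so that cancelled modes are retained.

Let $M^\star(z)/(z-1)^\nu$ be the ZOH equivalent of $1/s^\nu$ with unit period. Then $\deg M^\star=\nu-1$ and $M^\star(1)=1$ (Åström, Hagander & Sternby, 1984). Define
$$\chi=D_nD_c+N_nN_c,\qquad \Psi_{\rm fast}=M_n^\star(D_q^\star-N_q^\star)+\frac g{g_n}M^\star N_q^\star.$$

**Theorem 1** (Park et al., 2019). Under Assumptions 1 and 2, the loop is robustly $0$-stable for all small $\Delta$ if $\chi$ and $N$ are Hurwitz and $\Psi_{\rm fast}$ is Schur for every $P\in\mathcal P$. Conversely, suppose that for some $P$ the polynomial $\chi N$ has a root with positive real part, or $\Psi_{\rm fast}$ has a root of modulus greater than one. Then, for all small $\Delta$, the periodic loop with that plant has an eigenvalue of modulus greater than one.

We now introduce the objects needed for aperiodic sampling. None of them depends on $\Delta$, and they depend on the uncertain plant only through $g$.

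**Order of the Q-filter.** Let $m$ be the largest integer in $\{1,\dots,\nu\}$ for which the polynomial
$$E(s)=\lim_{\Delta\to0}\frac{(D_q-N_q)(1+\Delta s)}{a_0\Delta^m} \tag{4}$$
exists, and put
$$\kappa=\tfrac12\max\{\nu-1-m,\,0\}.$$
Expanding $D_q-N_q$ in powers of $z-1$ shows that the limit always exists for $m=1$. It also shows that $\deg E\le m$ and that $(z-1)^m$ divides $D_q^\star-N_q^\star$. If $Q$ is independent of $\Delta$, then $m$ is the multiplicity of the zero of $1-Q$ at $z=1$, capped at $\nu$. In that case $E\ne0$ whenever $m<\nu$.

**Two transfer functions.** Set
$$T(s)=\text{strictly proper part of }\frac{sE(s)N_n(s)D_c(s)}{\chi(s)},\qquad W(z)=-\frac{(z-1)^{\nu-1}N_q^\star(z)}{g_n\Psi_{\rm fast}(z)}. \tag{5}$$
By Assumption 2, $W$ is nonzero and strictly proper.

**The fast loop.** If $m\ge\nu-1$, let $R_q=(D_q^\star-N_q^\star)/(z-1)^{\nu-1}$. For a constant $\mu$, consider
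$$\begin{aligned}
X_{k+1}&=X_k+\int_0^{h_k}e^{Jt}dt\;V_k,& V_k&=JX_k+ge_\nu v_k,\\
v&=-\frac{N_q^\star(z)}{g_nM_n^\star(z)R_q(z)}\,\delta,& \delta_k&=e_1^\top(X_{k+1}-X_k)-\mu.
\end{aligned} \tag{6}$$
This is a sampled chain of integrators following a ramp of slope $\mu$. Its controller is strictly proper and is realized without cancellation. The first component of $X_k$ affects neither $V_k$ nor $\delta_k$, so we remove it from the state. For $h_k\equiv1$, the characteristic polynomial of (6) is then proportional to $\Psi_{\rm fast}$.

**The averaged gains.** For $m<\nu$ and $\rho\ge0$, define
$$\theta_+=\lim_{l\to\infty}\frac1l\max_{|\omega_k|\le\rho}\sum_{k=0}^{l-1}\omega_kv_k,\qquad 
\theta_-=\lim_{l\to\infty}\frac1l\min_{|\omega_k|\le\rho}\sum_{k=0}^{l-1}\omega_kv_k, \tag{7}$$
where $v$ is generated as follows.

- If $m\le\nu-2$, then $v$ is the zero-state response of $W(z)$ to $\omega$.
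- If $m=\nu-1$, then $v$ comes from (6) with $h_k=1+\omega_k$, $\mu=1$, $X_0=e_2$, and zero initial controller state.

Lemma 6 will show that the limits exist when the generating system is uniformly exponentially stable.

## 5. Robust Stability Condition under Fast Aperiodic Sampling

In this section,
$$h_k=1+\Delta^\kappa\omega_k,\qquad |\omega_k|\le\rho,$$
with $\rho<1$ if $\kappa=0$. To obtain uniformity in the plant, we take all limits along an arbitrary sequence on which $\Delta\to0$ and the plant coefficients converge in $\mathcal P$. Hypotheses and limiting quantities refer to the limit plant.

We first separate the periodic part of the loop. Put
$$\Sigma=\operatorname{diag}(1,\Delta,\dots,\Delta^{\nu-1}),\quad J_\Delta=\Delta\Sigma A_0\Sigma^{-1},\quad X_k=\Sigma\xi(t_k),\quad v_k=\Delta^\nu u_k,$$
so that $J_\Delta\to J$. Integration of (1) gives, exactly,
$$X_{k+1}=X_k+\int_0^1e^{J_\Delta t}dt\;V_k+p_k,\qquad V_k=J_\Delta X_k+ge_\nu v_k,\qquad y_k=e_1^\top X_k, \tag{8}$$
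where
$$p_k=L_kV_k+p_k^\eta,\quad L_k=\int_1^{h_k}e^{J_\Delta t}dt,\quad p_k^\eta=\Delta^\nu\!\int_0^{h_k}e^{J_\Delta(h_k-t)}e_\nu c_\eta\eta(t_k+\Delta t)\,dt. \tag{9}$$

We call (3) and (8) the *core*. It is a strictly proper time-invariant system from $p$ to $(y,V)$. The pair $(y_k,V_k)$ determines $(X_k,v_k)$ through a uniformly bounded linear map. Hence (9), together with the update of $\eta_k=\eta(t_k)$, is a feedback block from $(y,V)$ to $p$ of the kind allowed in Lemma 2.

The following lemma splits the core into slow and fast parts. Its main point is the factor $\Delta^{m-i}$ with which the $i$th component of $p$ reaches the slow part.

**Lemma 4.** Suppose that Assumptions 1 and 2 hold, $\chi$ is Hurwitz, and $\Psi_{\rm fast}$ is Schur. For small $\Delta$ and any $\sigma>0$, the transfer matrix of the core has a realization
$$\begin{aligned}
x_{k+1}&=x_k+\Delta(A_sx_k+B_s\hat p_k),& \hat p_{k,i}&=\Delta^{m-i}p_{k,i},\\
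f_{k+1}&=A_ff_k+B_fp_k/\sigma,\\
y_k&=c_0x_k+\sigma c_ff_k,& V_{k,i}&=\Delta^ic_ix_k+\sigma(C_ff_k)_i,
\end{aligned} \tag{10}$$
in which $A_s,B_s,A_f,B_f,c_0,\dots,c_\nu,c_f,C_f$ converge. The spectral radii of the core and of (10) are at most $e^{-\lambda_0\Delta}$ for some $\lambda_0>0$. In the limit, $A_s$ is Hurwitz, $A_f$ is Schur, and the following hold.

- (a) $g\,c_1(sI-A_s)^{-1}B_se_\nu=T(s)$.
- (b) If $m\le\nu-2$, then $e_\nu^\top C_f(zI-A_f)^{-1}B_fe_1=gW(z)$.
- (c) If $m\ge\nu-1$, then $C_f(zI-A_f)^{-1}B_f$ is the transfer matrix from $p$ to $V$ of (6), taken with $h_k\equiv1$, $\mu=0$, and $p_k$ added to $X_{k+1}$.

**PROOF.** *Step 1: poles.* Let
$$A_\Delta=\frac{e^{A_0\Delta}-I}\Delta\to A_0,\qquad B_\Delta=\frac1\Delta\int_0^\Delta e^{A_0t}dt\;ge_\nu\to ge_\nu.$$
In terms of $\xi=\Sigma^{-1}X$, equation (8) reads
$$\begin{bmatrix}\gamma I-A_\Delta&-B_\Delta\\ e_1^\top&0\end{bmatrix}\begin{bmatrix}\xi\\ u\end{bmatrix}=\begin{bmatrix}\Delta^{-m}\hat p\\ y\end{bmatrix}. \tag{11}$$
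Put $D_0^d=\det(\gamma I-A_\Delta)$ and $N_0^d=e_1^\top\operatorname{adj}(\gamma I-A_\Delta)B_\Delta$. The characteristic polynomial of the core is proportional to $\Psi_0=D_0^dD_K+N_0^dN_K$.

As polynomials in $z$, we have $\Delta^\nu D_0^d\to(z-1)^\nu$ and $N_0^d\to gM^\star$, because $J_\Delta\to J$. Assumption 2 gives
$$\Delta^{n-\nu+n_c}D_K\to g_n(z-1)^{n-\nu+n_c}M_n^\star(D_q^\star-N_q^\star),\qquad \Delta^{n+n_c}N_K\to(z-1)^{n+n_c}N_q^\star. \tag{12}$$
As polynomials in $\gamma$, we have $D_0^d\to D_0$, $N_0^d\to g$, and
$$\Delta^{-m}D_K\to a_0EN_nD_c,\qquad N_K\to a_0\chi. \tag{13}$$
Therefore
$$\Delta^{n+n_c}\Psi_0(z)\to g_n(z-1)^{n+n_c}\Psi_{\rm fast}(z),\qquad \Psi_0(1+\Delta\gamma)\to ga_0\chi(\gamma).$$
The first limit preserves the degree, and $\Psi_{\rm fast}(1)=ga_0/g_n\ne0$. By Rouché's theorem, $n+n_c$ roots of $\Psi_0$ have the form $1+\Delta\gamma_i$, with the $\gamma_i$ tending to the roots of $\chi$. We call these roots slow. The remaining, fast, roots tend to those of $\Psi_{\rm fast}$. In particular, all roots have modulus at most $e^{-\lambda_0\Delta}$ for some $\lambda_0>0$.

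The transfer matrix is the sum of its principal parts at the slow roots and at the fast roots. We treat the two sums separately.

*Step 2: slow part.* Fix $R$ larger than the moduli of the roots of $\chi$. By (3), (11), and (13), the transfer function from $\hat p$ to $y$ satisfies
$$\frac{\Delta^{-m}D_K}{\Psi_0}\,e_1^\top\operatorname{adj}(\gamma I-A_\Delta)\ \longrightarrow\ \frac{EN_nD_c}{g\chi}\,e_1^\top\operatorname{adj}(\gamma I-A_0) \tag{14}$$
uniformly on $|\gamma|=R$.

The determinant of the matrix in (11) is $N_0^d$, which tends to the nonzero constant $g$. For small $\Delta$, its inverse is therefore holomorphic on $|\gamma|\le R$ and converges uniformly there. Let $\zeta=A_0\xi+ge_\nu u$, so that $V_i=\Delta^i\zeta_i$. Solving (11) gives
$$\zeta=H_\Delta(\gamma)\hat p+d_\Delta(\gamma)y,$$
where $H_\Delta$ and $d_\Delta$ are holomorphic on the disc and $d_\Delta\to[\gamma;\dots;\gamma^\nu]$ uniformly.

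Although $H_\Delta$ may be unbounded as $\Delta\to0$, it has no pole in the disc and contributes nothing to the slow part. Let $Z_\Delta$ be the product of $[1;d_\Delta]$ and the left side of (14). The slow part from $\hat p$ to $(y,\zeta)$ is
$$\frac1{2\pi\mathrm i}\oint_{|w|=R}\frac{Z_\Delta(w)}{\gamma-w}\,dw,\qquad |\gamma|>R.$$
This integral converges as $\Delta\to0$. It is a strictly proper matrix with common denominator $\prod_i(\gamma-\gamma_i)\to\chi$, so its numerator coefficients converge too. A block companion realization gives convergent $A_s,B_s,c_i$. Since $e_1^\top\operatorname{adj}(\gamma I-A_0)e_\nu=1$, the limiting entry from $\hat p_\nu$ to $\zeta_1$ is $T/g$. This proves (a).

*Step 3: fast part.* By (12), the controller from $y$ to $v$ has a convergent companion realization. Its limit is $v=-K^\star y$, where
$$K^\star=\frac{(z-1)^\nu N_q^\star}{g_nM_n^\star(D_q^\star-N_q^\star)}.$$
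Let $G^\star$ be the transfer matrix of (8) with $J_\Delta=J$ and this controller. The transfer matrix of the core tends to $G^\star$, locally uniformly away from $1$ and the roots of $\Psi_{\rm fast}$. Cauchy integrals around those roots show, as in Step 2, that the fast part has a convergent block companion realization. Its limit is $G^\star$ minus the principal part at $z=1$.

With $p=e_1p_1$, the limiting plant equation is
$$y=\frac{gM^\star}{(z-1)^\nu}v+\frac{p_1}{z-1}.$$
Substituting $v=-K^\star y$ gives $v=Wp_1$, and hence $V_\nu=gWp_1$. This entry has no pole at $1$, which proves (b).

If $m\ge\nu-1$, the system described in (c) realizes the $V$-rows of $G^\star$ with characteristic polynomial proportional to $\Psi_{\rm fast}$. These rows have no pole at $1$ either, which proves (c). ∎

We now close the loop around (10). From here on, $A_s,B_s,\dots$ denote the limiting matrices. Put $q=e_\nu^\top C_f/g$, and choose
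$$(\sigma,b,b_f)=\begin{cases}(\Delta^{1+\kappa},\ gB_se_\nu,\ B_fe_1),&m<\nu,\\ (\Delta^{1/2},\ 0,\ 0),&m=\nu.\end{cases}$$
Also define
$$\begin{aligned}
\Lambda(\omega)&=\textstyle\int_1^{1+\omega}e^{Jt}dt,& F(\omega)&=A_f+B_f\Lambda(\omega)C_f&&\text{if }\kappa=0,\\
\Lambda(\omega)&=\omega e^J,& F(\omega)&=A_f&&\text{if }\kappa>0.
\end{aligned}$$
In both cases $\Lambda(\omega)e_1=\omega e_1$ and $e_\nu^\top\Lambda(\omega)=\omega e_\nu^\top$.

**Lemma 5.** Under the hypotheses of Lemma 4, the interconnection of (10) with the feedback block is
$$\begin{aligned}
x_{k+1}&=x_k+\Delta\big[A_sx_k+\omega_kb\,qf_k+o(1)w_k\big],\\
\eta_{k+1}&=\eta_k+\Delta\big[h_k(A_\eta\eta_k+b_\eta c_0x_k)+o(1)w_k\big],\\
f_{k+1}&=F(\omega_k)f_k+\omega_kb_fc_1x_k+o(1)w_k,
\end{aligned} \tag{15}$$
where $w=[x;\eta;f]$ and each $o(1)$ is a matrix tending to zero uniformly in $\omega_k$.

**PROOF.** All error terms below are relative to $|w_k|$. By (10), $y_k=c_0x_k+o(1)$ and $V_k=o(1)$. On one sampling interval, (1) then gives
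$$\eta(t)=\eta_k+O(\Delta),\qquad y(t)=y_k+o(1),\qquad p_k^\eta=O(\Delta^\nu).$$
This proves the second equation.

The matrix $e^{J_\Delta t}$ is bounded for bounded $t$ and equals $\Sigma e^{A_0\Delta t}\Sigma^{-1}$. Consequently
$$(L_k)_{ij}=O\big(\Delta^{\kappa+\max\{i-j,0\}}\big),\qquad \Delta^{-\kappa}L_k=\Lambda(\omega_k)+o(1).$$
The slow part of $V_{k,j}$ is $O(\Delta^j)$, so it contributes $O(\Delta^{\kappa+i})$ to $p_{k,i}$. Hence
$$\hat p_{k,i}=\sigma\Delta^{m+\kappa-i}\big[(\Lambda(\omega_k)C_ff_k)_i+o(1)\big]+O(\Delta^m). \tag{16}$$

Suppose $m<\nu$. Then $m+1+2\kappa=\nu$, so the prefactor in (16) is $\Delta^{\nu-i}$. Only $i=\nu$ survives, and
$$\hat p_k=g\,\omega_k(qf_k)e_\nu+o(1).$$
This proves the first equation. Next, $p_k^\eta/\sigma=O(\Delta^{m+\kappa})$, so
$$p_k/\sigma=\Delta^{-\kappa}L_k\,(V_k/\Delta)+o(1)=\Lambda(\omega_k)\big(e_1c_1x_k+\Delta^\kappa C_ff_k\big)+o(1).$$
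This proves the third.

Suppose $m=\nu$. The prefactor in (16) is $\Delta^{\nu-i+1/2}$, so $\hat p_k=o(1)$. Also $V_k/\sigma=C_ff_k+o(1)$ and $p_k^\eta/\sigma=o(1)$. The first and third equations follow with $b=0$ and $b_f=0$. ∎

Two observations connect (15) with Section 4. First, if $\kappa=0$, then by Lemmas 2 and 4(c) the joint spectral radius of $\{F(\omega):|\omega|\le\rho\}$ is below or above one exactly when that of (6) with $\mu=0$ is.

Second, define
$$Y_{k+1}=F(\omega_k)Y_k+\omega_kb_f,\qquad Y_0=0,\qquad \vartheta_k=\omega_kqY_k. \tag{17}$$
For $m<\nu$, the number $\vartheta_k$ is the summand in (7). If $m\le\nu-2$, this is Lemma 4(b). If $m=\nu-1$, the initial state used in (7) is an equilibrium of (6) for $h_k\equiv1$, with $V=e_1$ and $v=0$. Under jitter, $V-e_1$ is the zero-state response to $p_k=\Lambda(\omega_k)V_k$. Lemma 4(c) then gives $V_k=e_1+C_fY_k$, and so $v_k=qY_k$. For $m=\nu$ we have $\vartheta_k=0$ and set $\theta_\pm=0$.

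**Lemma 6.** Suppose in addition that $\operatorname{jsr}\{F(\omega):|\omega|\le\rho\}<1$. Then the limits (7) exist. Moreover, let $\bar t>0$, and take integers $l$ with $l\Delta\to\bar t$.

(a) Choose any jitter sequences and any convergent initial states for (15). Along a subsequence, the step functions $\vartheta_{\lfloor t/\Delta\rfloor}$ and $h_{\lfloor t/\Delta\rfloor}$ converge weakly-$*$ on $[0,\bar t]$ to some $\theta(t)\in[\theta_-,\theta_+]$ and $h(t)$. The interpolants of $(x_k,\eta_k)$ at $t=k\Delta$ converge uniformly to the solution of
$$\dot x=(A_s+\theta(t)bc_1)x,\qquad \dot\eta=h(t)(A_\eta\eta+b_\eta c_0x) \tag{18}$$
with the limiting initial values. Also $|f_l|\le K_1|x_l|+o(1)$, where $K_1$ is independent of $\bar t$ and of the choices made.

(b) Every step function with values in $\{\theta_-,\theta_+\}$ is the limit $\theta$ for some choice of jitter sequences.

**PROOF.** See Appendix B. ∎

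Thus the jitter acts on the nominal loop as a time-varying feedback gain, while it only changes the clock of the zero dynamics. We can now state the main result.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Fix $\rho\ge0$, with $\rho<1$ if $\kappa=0$. Then there exist $\overline\Delta>0$ and $\lambda>0$ such that
$$\operatorname{jsr}\mathcal A(\Delta,\rho\Delta^\kappa,P)\le e^{-\lambda\Delta}\qquad\text{for all }\Delta\in(0,\overline\Delta),\ P\in\mathcal P,$$
provided that the following hold for every $P\in\mathcal P$:

- (a) $\chi$ is Hurwitz;
- (b) $N$ is Hurwitz;
- (c) $\Psi_{\rm fast}$ is Schur;
- (d) if $m\ge\nu-1$, the fast loop (6) with $\mu=0$ and $|h_k-1|\le\rho$ has joint spectral radius less than one;
- (e) if $m\le\nu-1$, then $\ell(T,[\theta_-,\theta_+])<0$.

Conversely, suppose that for some $P\in\mathcal P$ the first item that fails does so strictly. This means a root with positive real part in (a) or (b), a root of modulus greater than one in (c), joint spectral radius greater than one in (d), or $\ell>0$ in (e). Then, for every small $\Delta$, some periodic sequence with $|h_k-1|\le\rho\Delta^\kappa$ gives the loop with that plant an exponentially growing solution.

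**PROOF.** *Sufficiency.* If the claim is false, there are $\Delta_j\to0$ and $P_j\in\mathcal P$ for which the joint spectral radius exceeds $e^{-\Delta_j/j}$. By compactness we may assume that $P_j$ converges in $\mathcal P$. Items (a), (c), and (d) make Lemmas 4–6 applicable along this sequence.

By (a) and (e), the first equation of (18) is exponentially stable, uniformly in $\theta$. We have $h\equiv1$ if $\kappa>0$, and $0<1-\rho\le h\le1+\rho$ otherwise. By (b), $A_\eta$ has a quadratic Lyapunov function, which is valid for all such $h$. Hence the cascade (18) is uniformly exponentially stable.

Choose $\bar t$ so that every solution of (18) starting in the unit ball satisfies
$$(1+K_1)\,\big|[x(\bar t);\eta(\bar t)]\big|\le\tfrac14,$$
and let $l=\lfloor\bar t/\Delta_j\rfloor$. For large $j$, every product of $l$ transition matrices of (15) has norm at most $1/2$. Otherwise a subsequence of offending jitter sequences and unit initial states would contradict Lemma 6(a).

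The joint spectral radius of (15) is thus at most $2^{-\Delta_j/\bar t}$. By Lemmas 2 and 4, that of the original loop is at most $\max\{2^{-\Delta_j/\bar t},e^{-\lambda_0\Delta_j}\}$. For large $j$, this contradicts the choice of $(\Delta_j,P_j)$.

*Converse.* If (a), (b), or (c) fails strictly, take $h_k\equiv1$ and apply Theorem 1. In the other cases, keep the plant fixed. By Lemmas 1(b) and 2, it suffices to find, for every small $\Delta$, a product of transition matrices of (15) with spectral radius greater than one.

Suppose (d) fails strictly. Then some finite product of matrices $F(\omega_k)$ has spectral radius greater than one. The corresponding product for (15) converges to a block triangular matrix having that product as a diagonal block. Continuity of eigenvalues gives the claim.

Suppose (e) fails strictly. By Lemma 1(b), there are $\bar t$ and an admissible $\theta$ for which the transition matrix $\Phi$ of the first equation of (18) over $[0,\bar t]$ has spectral radius greater than one. Step functions with values in $\{\theta_-,\theta_+\}$ are weakly-$*$ dense among the admissible functions, and $\Phi$ is continuous under this convergence. So we may take $\theta$ to be such a step function and realize it by Lemma 6(b).

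Apply Lemma 6(a) to a basis of initial states. With respect to the partition $x$, $[\eta;f]$, the resulting product has the form
$$\begin{bmatrix}\Phi+o(1)&o(1)\\ O(1)&O(1)\end{bmatrix}. \tag{19}$$
Every limit point of (19) is block triangular with diagonal block $\Phi$. Hence its spectral radius exceeds one for all small $\Delta$. ∎

For $\rho=0$, Items (d) and (e) follow from (c) and (a), so Theorem 2 contains Theorem 1. As in that theorem, marginal cases are left undecided and $\overline\Delta$ is not explicit. Items (d) and (e) are switched stability conditions rather than root tests, but they involve neither $\Delta$ nor any plant parameter other than $g$.

## 6. Further Remarks on Stability Analysis

### 6.1 Size of the Jitter Margin

The conditions of Theorem 1 alone guarantee tolerance of jitter of order $\Delta^\kappa$. The next result also shows that this order is optimal when $Q$ is independent of $\Delta$.

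**Corollary 1.** Suppose that Assumptions 1 and 2 hold, and that Items (a)–(c) of Theorem 2 hold for every $P\in\mathcal P$.

(i) If $m\ge\nu-1$, then $\liminf_{\Delta\to0}\varepsilon^\star(\Delta)>0$.

(ii) If $m\le\nu-2$ and $E\ne0$, then
$$\lim_{\Delta\to0}\frac{\varepsilon^\star(\Delta)}{\Delta^{(\nu-1-m)/2}}=\rho^\star,$$
where $\rho^\star$ is the supremum of the $\rho$ for which Item (e) holds for all $g\in[\underline g,\overline g]$. Moreover,
$$0<\Big(\|T\|_\infty\max_{g,\varphi}|\operatorname{Re}W(e^{\mathrm i\varphi})|\Big)^{-1/2}\le\rho^\star<\infty. \tag{20}$$

**PROOF.** By the small-gain theorem, Item (e) holds whenever $\|T\|_\infty\max|\theta_\pm|<1$.

(i) For each $g_0$, the matrix of (6) at $(g,h)=(g_0,1)$ is a strict contraction in some norm. It remains one in a neighborhood of $(g_0,1)$. Finitely many such neighborhoods cover $[\underline g,\overline g]\times\{1\}$, so (d) holds for all $g$ when $\rho$ is small. If $m=\nu-1$, the same contractions bound $v_k$ in (7) uniformly. Then $\theta_\pm=O(\rho)$, and (e) holds for small $\rho$. Theorem 2 gives the claim.

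(ii) Here $\theta_\pm$ are proportional to $\rho^2$. Parseval's identity gives
$$|\theta_\pm|\le\rho^2\max_\varphi|\operatorname{Re}W(e^{\mathrm i\varphi})|,$$
which proves the lower bound in (20).

The function $W(1/z)$ is holomorphic on the closed unit disc, is nonconstant, and vanishes at the origin. Its real part therefore takes both signs on the unit circle. For $0<\varphi<\pi$, the input $\omega_k=\rho\cos k\varphi$ produces the average $\frac12\rho^2\operatorname{Re}W(e^{\mathrm i\varphi})$ in (7). Hence
$$\theta_-<0<\theta_+\qquad\text{for all }\rho>0\text{ and all }g. \tag{21}$$

Since $\deg E\le\nu-2$, the fraction $sEN_nD_c/\chi$ is already strictly proper, so $T\ne0$. Choose $s_0>0$ with $T(s_0)\ne0$. By (21), the constant $\theta=1/T(s_0)$ is admissible for large $\rho$, and it makes $s_0$ an eigenvalue in (2). Thus $\rho^\star<\infty$.

If $\rho<\rho^\star$, Theorem 2 gives $\varepsilon^\star(\Delta)\ge\rho\Delta^\kappa$ for small $\Delta$. If $\rho>\rho^\star$, choose $\rho_1\in(\rho^\star,\rho)$ and a gain $g$ for which (e) fails at $\rho_1$. By (21), the interval $[\theta_-,\theta_+]$ for $\rho_1$ lies in the interior of that for $\rho$. Lemma 3 shows that (e) fails strictly at $\rho$. The converse in Theorem 2 then gives $\varepsilon^\star(\Delta)\le\rho\Delta^\kappa$ for small $\Delta$. ∎

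Consequently, under (a)–(c), a Q-filter independent of $\Delta$ tolerates some fixed relative jitter at all fast sampling rates **if and only if** $(z-1)^{\nu-1}$ divides $D_q-N_q$. This is automatic for $\nu\le2$, so the loss of margin cannot be seen on second-order plants.

**Remark 1.** The exponent has an informal explanation. Relative jitter $\varepsilon$ causes a measurement error of size $\varepsilon\Delta\dot y$, which the inverse model turns into an input fluctuation of size $\varepsilon\Delta^{1-\nu}\dot y$. The hold multiplies this fluctuation by the same jitter, producing a mean input error of size $\varepsilon^2\Delta^{1-\nu}\dot y$. The DOB attenuates slow input errors by $\Delta^m$. The resulting loop gain is $\varepsilon^2\Delta^{m+1-\nu}$.

### 6.2 Destabilizing Sampling Patterns

Simple patterns give upper bounds on $\rho^\star$ through a root test.

**Proposition 1.** Assume the hypotheses of Corollary 1(ii), and fix $P\in\mathcal P$. Let $\varphi\in(0,\pi]$ be a rational multiple of $\pi$, and put
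$$\theta_\varphi=\tfrac12\rho^2\operatorname{Re}W(e^{\mathrm i\varphi})\quad(\varphi<\pi),\qquad \theta_\pi=\rho^2W(-1).$$
If $\chi-\theta_\varphi sEN_nD_c$ has a root with positive real part, then the pattern $h_k=1+\rho\Delta^\kappa\cos k\varphi$ makes the loop exponentially unstable for all small $\Delta$.

**PROOF.** For this pattern, the limit in Lemma 6(a) is the constant $\theta_\varphi$. The given root is a zero of $1-\theta_\varphi T$, and so an eigenvalue of $A_s+\theta_\varphi bc_1$. Take $l$ to be a multiple of the period of the pattern, with $l\Delta\to1$. The product (19) then has spectral radius greater than one for small $\Delta$. Lemma 2 transfers this to the original loop. ∎

The proof of Corollary 1 shows that such $\varphi$ and $\rho$ always exist. These patterns have zero mean, so $t_k-t_0-k\Delta=O(\Delta^{1+\kappa})$ uniformly in $k$. The instability therefore requires no clock drift.

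## 7. Systematic Design Guideline for Jitter Tolerance

The guideline of Park et al. (2019) takes $D_q-N_q$ to be $z-1$ times a Schur polynomial, so that $m=1$. By Corollary 1, its jitter margin has order $\Delta^{(\nu-2)/2}$ for $\nu\ge3$.

The remedy is to raise $m$. This amounts to embedding an internal model of polynomial signals, as Joo et al. (2016) did for disturbance rejection in continuous time. Choose $C$ so that $\chi$ is Hurwitz, and discretize so that $M_n^\star$ is Schur, for example by forward differences. Then take
$$Q(z)=\frac{\alpha(z-1+\beta)^{\nu-1}}{z^{\nu-1}(z-1)^\nu+\alpha(z-1+\beta)^{\nu-1}}. \tag{22}$$

**Proposition 2.** Suppose that Assumption 1 holds and that every $P\in\mathcal P$ has a Hurwitz numerator. Choose $\alpha>0$ small enough, and then $\beta>0$ small enough. Then (22) is stable, and there are $\varepsilon,\overline\Delta>0$ such that the above design is robustly $\varepsilon$-stable for every $\Delta\in(0,\overline\Delta)$.

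**PROOF.** The filter satisfies Assumption 2 with $m=\nu$. By Corollary 1(i), robust $\varepsilon$-stability follows once we verify Item (c). Consider
$$\Pi_g=M_n^\star z^{\nu-1}(z-1)+(\alpha g/g_n)M^\star.$$
As $\alpha\to0$, one root of $\Pi_g$ equals $1-\alpha g/g_n+O(\alpha^2)$, and the others tend to those of $M_n^\star z^{\nu-1}$. Fix $\alpha$ so that $\Pi_g$ is Schur for all $g\in[\underline g,\overline g]$.

As $\beta\to0$, uniformly in $g$,
$$\Psi_{\rm fast}(z)\to(z-1)^{\nu-1}\Pi_g(z),\qquad \beta^{1-\nu}\Psi_{\rm fast}(1+\beta s)\to(\alpha g/g_n)(s+1)^{\nu-1}.$$
Thus $\nu-1$ roots equal $1-\beta(1+o(1))$, and the others tend to those of $\Pi_g$. All are inside the unit circle for small $\beta$. The same argument, with $M_n^\star$, $M^\star$, and $g/g_n$ replaced by $1$, shows that $D_q$ is Schur. ∎

## 8. Example: Two-mass-spring System

We apply Proposition 1 to the benchmark design of Park et al. (2019), with no model error:
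$$P=P_n=\frac1{s^4+2s^2},\qquad C=\frac{-6.83s^2+1.85s+0.28}{s^2+4.28s+6.08},\qquad Q=\frac{0.24}{z^3(z-1)+0.24}.$$
Both $P_n$ and $C$ are discretized by forward differences. With $M^\star=(z^3+11z^2+11z+1)/24$,
$$\chi=s^6+4.28s^5+8.08s^4+8.56s^3+5.33s^2+1.85s+0.28,$$
$$\Psi_{\rm fast}=z^4-0.99z^3+0.11z^2+0.11z+0.01.$$
The Routh and Jury tests show that these are Hurwitz and Schur, respectively. The loop is therefore stable under fast periodic sampling.

Here $\nu=4$, $m=1$, $\kappa=1$, $E=s/0.24$, and $W(-1)=0.96$. For alternating intervals, the polynomial in Proposition 1 is
$$\chi(s)-4\rho^2s^2(s^2+4.28s+6.08).$$
Its coefficient of $s^2$ is $5.33-24.32\rho^2$, which is negative for $\rho=0.47$. A real monic polynomial with a negative coefficient has a root with positive real part.

Hence, for all small $\Delta$, alternating the interval lengths $\Delta\pm0.47\Delta^2$ destabilizes this design, and $0<\rho^\star\le0.47$. With the Q-filter (22), the same loop tolerates arbitrary variation within $\Delta\pm\varepsilon\Delta$ for a fixed $\varepsilon>0$ and all small $\Delta$.

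## 9. Conclusion

We have extended the almost necessary and sufficient condition for robust stability of DT-DOBs from fast periodic to fast aperiodic sampling. Jitter can turn the fast dynamics into a switched system, and it can add a time-varying gain to the nominal loop. For a fixed Q-filter satisfying the periodic condition, the jitter margin has the exact order $\Delta^{\max\{\nu-1-m,0\}/2}$. For minimum phase plants, a Q-filter with a nonvanishing margin can always be constructed. Marginal cases and explicit bounds on the sampling period are not settled here.

## Appendix A. Proof of Lemma 3

We may assume $T\ne0$. Suppose $\ell(T,I_2)\le0$; we show that $\ell(T,I_1)<0$.

A subspace invariant under all $A+\theta bc$, $\theta\in I_2$, is invariant under $A$ and $bc$. It therefore lies in $\ker c$ or contains $b$, and by minimality it is zero or the whole space. A compact family with no nontrivial common invariant subspace and nonpositive Lyapunov exponent has uniformly bounded transition matrices (Barabanov, 1988; Wirth, 2002). Thus
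$$\|x_0\|_*=\sup\{|x(t)|:\ t\ge0,\ x(0)=x_0,\ \theta(\cdot)\in I_2\}$$
is a norm that does not increase along these trajectories.

Suppose an $I_1$-valued $\theta$ gives $\|x(1)\|_*=\|x(0)\|_*=1$. Let the row vector $\psi(1)$ support the unit ball at $x(1)$, and let $\dot\psi=-\psi(A+\theta bc)$. Then $\theta$ maximizes $\psi(1)x(1)$ over all $I_2$-valued functions. Since $I_1$ is interior to $I_2$, the first variation vanishes:
$$\psi(t)b\cdot cx(t)=0\qquad\text{on }[0,1].$$
If $cx\equiv0$, then $\dot x=Ax$, and observability gives $x=0$. Otherwise $\psi b=0$ on some interval. There $\dot\psi=-\psi A$, and controllability gives $\psi=0$. Both conclusions are impossible.

The $I_1$-trajectories on $[0,1]$ with $\|x(0)\|_*=1$ form a compact set. Hence $\max\|x(1)\|_*<1$, which gives $\ell(T,I_1)<0$. ∎

## Appendix B. Proof of Lemma 6

By Lemma 1(a), choose a norm for $f$ in which $\|F(\omega)\|\le\lambda_f<1$. Then $Y_k$ is bounded uniformly over all jitter sequences.

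*Existence of the averages.* Resetting $Y$ to zero at time $k$ changes $\vartheta_{k+i}$ by $O(\lambda_f^i)$. It therefore changes any subsequent partial sum by at most a constant $K_0$. For $S_l=\max\sum_{k<l}\vartheta_k$, this gives
$$|S_{l+l'}-S_l-S_{l'}|\le K_0.$$
Apply Fekete's lemma to the subadditive sequence $S_l+K_0$ and the superadditive sequence $S_l-K_0$. It follows that $\theta_+$ exists and $|S_l-l\theta_+|\le K_0$. The minimum is treated in the same way. Every sum of $l$ consecutive terms then satisfies
$$l\theta_--2K_0\le\sum\vartheta_k\le l\theta_++2K_0. \tag{23}$$

*Part (a).* Let $U_k=\max_{i\le k}|[x_i;\eta_i]|$. For small $\Delta$, (15) gives
$$|f_k|\le|f_0|+K_2U_k,\qquad U_{k+1}\le U_k+K_3\Delta(U_k+|f_0|)$$
with constants $K_2,K_3$. By Gronwall's inequality, $w_k$ is bounded for $k\le l$, and the increments of $(x_k,\eta_k)$ are $O(\Delta)$.

Put $\tilde f_k=f_k-Y_kc_1x_k$. By (15) and (17),
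$$\tilde f_{k+1}=F(\omega_k)\tilde f_k-Y_{k+1}c_1(x_{k+1}-x_k)+o(1)=F(\omega_k)\tilde f_k+o(1).$$
Thus $|\tilde f_k|\le\lambda_f^k|f_0|+o(1)$, uniformly in $k\le l$. Together with the bound on $Y_k$, this proves the estimate for $f_l$. It also gives
$$x_k=x_0+\Delta\sum_{i<k}(A_s+\vartheta_ibc_1)x_i+o(1).$$

By the Arzelà–Ascoli theorem and weak-$*$ compactness, there is a subsequence on which the interpolants converge uniformly and the step functions converge weakly-$*$. Passing to the limit in this sum, and in the corresponding sum for $\eta$, yields (18). By (23), the average of $\theta$ over every interval lies in $[\theta_-,\theta_+]$. Hence so does $\theta(t)$ for almost every $t$.

*Part (b).* On a piece where the prescribed value is $\theta_+$, use a jitter sequence attaining the maximum in (7) for the corresponding number of steps. Its actual sum differs from that number times $\theta_+$ by at most $2K_0$. Every weak-$*$ limit therefore has average $\theta_+$ on the piece. Since it is at most $\theta_+$ almost everywhere, it equals $\theta_+$ there. Pieces with value $\theta_-$ are treated in the same way. ∎
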